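# Staircases and Seeds: Nearly Tight Metadata Bounds for Searching Sorted Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Zip-tries search among $n$ strings of length $k$ in $O(k+\log n)$ time with a doubly logarithmic number of bits of metadata per key. In this paper, we determine how far the metadata can be reduced when keys are stored verbatim in sorted order, or in a search tree whose shape does not depend on their characters.

For binary keys of length $k=\lceil 2\log n\rceil$, finding the rank of a query with $O(k+\log n)$ character probes, in the worst case or with high probability, requires $n/2^{\sqrt{\log n}\,(\log\log n)^{O(1)}}$ bits of metadata in total. The square root is optimal. For every fixed $\varepsilon>0$, a static index of $n/2^{(\log n)^{1/2-\varepsilon}}$ bits supports deterministic search in $O(\ell+\log n)$ time for keys of any length, where $\ell$ is the length of the longest prefix that the query shares with a key.

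More generally, let $k\ge 2\log n$ and let the index have $r$ bits, where $\log^3 n\le r\le n/32$. We determine the probe complexity up to a constant factor, except when $k=(\log\frac nr)^{2\pm o(1)}$. Below this threshold, no index beats sampling the keys. Above it, $O(k)$ probes suffice.

## 1 Introduction

A ***sorted array*** is the most basic dictionary for strings. Binary search locates a query among $n$ keys of length $k$ with $O(\log n)$ comparisons, but each comparison may reread the same long prefix, for a total of $O(k\log n)$ time. Balanced search trees and skip lists have the same weakness.

The usual remedy is to store lengths of ***longest common prefixes*** (LCPs). With $O(\log k)$ bits per key, Manber and Myers [14] search an array in $O(k+\log n)$ time, and Grossi and Italiano [8] extend the approach to linked structures. The ***zip-trie*** of Eppstein, Gila, Goodrich, and Kitagawa [5] stores approximate LCP lengths instead. With high probability (w.h.p.), it uses $O(\log\log n+\log\log(k/\alpha))$ bits per node and searches in $O(\ell/\alpha+\log n)$ time. Here $\alpha$ characters fit in a word, and $\ell$ is the largest LCP length between the query and a key.

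Some metadata is necessary. Andersson, Hagerup, Håstad, and Petersson [2] showed that a deterministic search of a bare sorted array must inspect $\Theta(k\,g(k,\log n)+k+\log n)$ characters, where
$$g(k,m)=\frac{\log m}{\log\log\left(4+\frac{k\log m}{m}\right)}.$$
Their lower bound assumes that nothing but the keys is stored, so it does not say how much metadata is necessary. One can store LCP lengths for a sample of the keys and run their algorithm between samples. This achieves $O(k+\log n)$ probes with $n/2^{(\log\log n)^{O(1)}}$ bits, and it fails for sparser samples.

### Our Results.

We show that the true requirement is far below this, but still above $n^{1-\varepsilon}$.

**Theorem 1.1.** *Consider rank queries in a sorted array of $n$ distinct strings.*

*(a) For every constant $C$ there is a constant $C'$ with the following property. If binary keys of length $k=\lceil2\log n\rceil$ can be searched with $C(k+\log n)$ character probes, always or with probability at least $1-1/n$ per query, then the index has at least $n/2^{\sqrt{\log n}\,(\log\log n)^{C'}}$ bits.*

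*(b) For every fixed $0<\varepsilon<1/2$ and keys of any length, a static index of at most $n/2^{(\log n)^{1/2-\varepsilon}}$ bits supports deterministic rank, predecessor/successor, and prefix search in $O(\ell/\alpha+\log n)$ worst-case time on the word RAM.*

Part (a) allows arbitrary metadata and arbitrary probes. It therefore limits every possible re-encoding of a zip-trie's LCP metadata. Part (b) matches the zip-trie's search time on static sets with $o(1)$ bits per key, independently of $k$.

The square root comes from a phase transition in the general trade-off.

**Theorem 1.2.** *Fix $0<\varepsilon<1$. Let $k\ge2\log n$, let $\log^3n\le r\le n/32$, and put $m=\log(n/r)$. With an index of $r$ bits, the optimal number of probes for a rank query, deterministically or with probability at least $1-1/n$, is*
$$\Theta(k\,g(k,m))\ \text{ if } k\le m^{2-\varepsilon},\qquad\qquad\Theta(k)\ \text{ if } k\ge m^{2+\varepsilon}.$$

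For $k=\lceil 2\log n\rceil$ and constant $\gamma$, this gives the following bounds. The last is the same as having no index at all.

| Index size $r$ | Probes |
|---|---|
| $n/2^{(\log n)^\gamma}$, $0<\gamma<1/2$ | $\Theta(\log n)$ |
| $n/2^{(\log n)^\gamma}$, $1/2<\gamma<1$ | $\Theta(\log n\log\log n/\log\log\log n)$ |
| $n^\gamma$, $0<\gamma<1$ | $\Theta(\log n\log\log n/\log\log\log\log n)$ |

The obstacle to a lower bound is that an adversary argument supplies only one bad input for each algorithm. If bad inputs are rare, an index can afford to mark the places where they occur. We show that, for any algorithm that is too fast, bad inputs are common. We hide a small instance behind random passwords, so that the algorithm reaches only a few of its keys. A bad input then has a short description, and a random guess finds it with noticeable probability.

### Related Work.

The closest earlier result is that of Andersson et al. [2], which we use as a black box. We also use a product theorem of Nisan, Rudich, and Saks [15]. A restriction on the layout is essential: Franceschini and Grossi [6] search in $O(k+\log n)$ time with no index by permuting the keys. We know of no earlier lower bound on index size for character probes into sorted keys. Appendix A discusses other related work.

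## 2 A Review of Searching Sorted Strings

In this section, we fix the model and state the known results that we use. Logarithms are base 2, and $n$ is always sufficiently large.

### The Model.

The input is a sorted array of $n$ distinct keys of length $k$. A ***probe*** reads one character of one key. The ***rank*** of a query $x$ is the number of keys smaller than $x$.

A ***scheme*** with $r$ bits and $T$ probes assigns an $r$-bit ***index*** to each array. Given $x$ and the index, it finds the rank of $x$ with at most $T$ probes. Reading the index is free.

In a ***w.h.p. scheme***, the index and the search share an unlimited random string that is independent of the keys. For each array and each query, the search must return the right answer within $T$ probes with probability at least $1-1/n$. Our lower bounds hold for w.h.p. schemes on binary keys. Our upper bounds are deterministic and hold for any ordered alphabet.

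This model covers zip-tries. If the keys are inserted in sorted order, the tree depends only on the random node ranks, which we put in the shared random string. All other metadata forms the index. Locating the predecessor of $x$ then reveals the rank of $x$. The same reasoning covers treaps, skip lists, and AVL trees.

The probe bounds also hold for word probes, with $k/\alpha$ in place of $k$. For upper bounds, treat each word as a character. For lower bounds, repeat each character $\alpha$ times.

### Known Bounds.

We write strings as the columns of a matrix. In the ***leftmost-all-1 problem***, we are given a $K\times N$ binary matrix whose columns are in nondecreasing lexicographic order. We must count the columns that contain a 0, that is, find the rank of $1^K$. Let $D(K,N)$ be the deterministic probe complexity of this problem.

**Fact 2.1** (Andersson et al. [2]). *For $K\ge1$ and $d\ge2$, we have $D(K,2^d)=\Omega(K\,g(K,d))$. The rank of any query among at most $2^d$ sorted strings of length $K$ can be found deterministically, without an index, using $O(K\,g(K,d)+K+d)$ probes.*

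**Fact 2.2** (Manber and Myers [14]). *With $O(\log K)$ bits per string, $N$ sorted strings of length at most $K$ support rank and membership queries in $O(\ell+\log N)$ time.*

**Fact 2.3** (Nisan, Rudich, and Saks [15]). *Let $X_1,\dots,X_B$ be independent random bit strings. Suppose that no decision tree of depth $T_i$ on $X_i$ computes $f_i(X_i)$ with probability greater than $p_i$. For each $i$, let $A_i$ be a tree of depth at most $T_i$ that may probe all $B$ strings. Then the probability that every $A_i$ outputs $f_i(X_i)$ is at most $\prod_ip_i$.*

Since our functions are not Boolean, Appendix B repeats the short proof of Fact 2.3.

## 3 A Lower Bound on Metadata

In this section, we prove the following theorem and derive the lower bounds of Section 1 from it.

**Theorem 3.1.** *Let $k\ge2\log n$, let $1\le r\le n$, and put $m=\log(n/r)$. Let $d$ be an integer with*
$$\log k\le d\le\left(\frac{m^2}{400k}\right)^{1/3}.$$
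*Every w.h.p. scheme with $r$ bits for binary keys uses*
$$\Omega\left(\frac{k\log d}{\log\log\left(4+\frac km\log d\right)}\right)$$
*probes, where the implied constant is absolute.*

A ***staircase*** with $K$ rows and $N$ columns is a nondecreasing function $\zeta:\{1,\dots,N\}\to\{1,\dots,K+1\}$. We identify it with the matrix whose column $i$ has a 0 in row $\zeta(i)$ and 1s elsewhere. If $\zeta(i)=K+1$, the column has no 0. These columns are sorted. The ***value*** of $\zeta$ is the number of columns that contain a 0.

The proof has three steps. We first bound algorithms that probe few columns. We then force every algorithm to probe few columns, which yields a hard distribution. Finally, we fill the array with independent samples from that distribution.

### Algorithms That Probe Few Columns.

**Lemma 3.2.** *Let $s,K_0\ge1$ and $K\ge sK_0$ be integers. Suppose that a decision tree computes the value of every staircase with $K$ rows and $N$ columns, always making at most $T$ probes in at most $q$ different columns. Then*
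$$D(K_0,N)\le T/s+3q.$$

*Proof.* By fixing surplus rows to 1, assume that $K=sK_0$. For $1\le b\le K_0$, let ***band*** $b$ consist of rows $(b-1)s+1,\dots,bs$.

Let $Y$ be a sorted $K_0\times N$ matrix. Let $z(i)$ be the row of the first 0 in column $i$ of $Y$, or $K_0+1$ if there is none. Since $Y$ is sorted, $z$ is nondecreasing. We solve $Y$ by running the tree and inventing the answers to its probes, occasionally probing $Y$ itself.

Let $P$ be the set of cells (row, column) answered 1 so far. Its ***envelope*** $h$ is defined by
$$h(0)=1,\qquad h(i)=\min\{j\ge h(i-1):(j,i)\notin P\}.$$
This is a staircase with 1s on $P$. Call a column ***used*** once the tree has asked for one of its cells. If column $i$ is unused, then $h(i)=h(i-1)$.

We keep a number $L$, initially 0, and a pointer $v_b$ for each band, initially $N+1$. The number $L$ only increases, and the pointers only decrease. We maintain three invariants:

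1. Every cell answered 0 is $(h(i),i)$ for some $i\le L$.
2. We have $z(i)\le K_0$ for $i\le L$, and $z(i)>b$ for $i\ge v_b$.
3. If $h(i)>bs$, then $i\ge v_b$.

By Invariant 1, the answers are always consistent with the staircase $h$. The run therefore makes at most $T$ probes and uses at most $q$ columns.

*Answering a probe $(j,i)$.* If $j\ne h(i)$, answer 1, which leaves $h$ unchanged. If $j=h(i)$ and $i\le L$, answer 0.

Otherwise, let $h'$ be the envelope of $P\cup\{(j,i)\}$. It agrees with $h$ on $0,\dots,L$. For $0\le b\le K_0$, let $u_b$ be the least used column $u>L$ with $h'(u)>bs$, or $N+1$ if there is none. Thus $u_0\le u_1\le\cdots$, and $u_0$ is the least used column greater than $L$.

For $b=1,\dots,K_0$ in order, if $u_b<v_b$, we ***test*** band $b$ by probing $Y$ at $(b,u_{b-1})$.

- If the entry is 1, set $v_b\gets u_{b-1}$.
- If the entry is 0, set $L\gets u_{b-1}$ and handle the probe $(j,i)$ again from the beginning.

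When we reach band $b>1$, we have $v_{b-1}\le u_{b-1}$, and so $z(u_{b-1})>b-1$. This inequality is trivial for $b=1$. Both outcomes therefore preserve Invariant 2.

If we pass all the bands, we answer 1, and $h'$ becomes the envelope. Now $v_b\le u_b$ for every $b$, which gives Invariant 3 for used columns greater than $L$. Columns up to $L$ are unchanged, and an unused column inherits the invariant from its left neighbor. Invariant 1 is also preserved.

*Correctness.* Suppose that the tree has stopped. By Invariants 2 and 3, $h(i)\le K$ for $i\le L$. The staircase that equals $h$ up to column $L$ and equals $K+1$ afterwards thus has value $L$. It is consistent with all the answers, and so is $h$. Since the tree is correct on both, $h$ also has value $L$.

Hence $h(i)=K+1$ for all $i>L$. By Invariants 2 and 3, exactly $L$ columns of $Y$ contain a 0.

*Counting tests.* A test that finds a 0 advances $L$ to a used column, so there are at most $q$ such tests.

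Consider a test of band $b$ that finds a 1. Since $L<u_b<v_b$, Invariant 3 gives $h(L)\le bs$. There are two cases.

(a) Row $h(L)$ lies in band $b$. Then $u_{b-1}=u_0$, and the test sets $v_b=u_0$. This case cannot occur again until $L$ changes or a new column is used. It therefore occurs at most $2q$ times.

(b) We have $h(L)\le(b-1)s$. The envelope rises only at used columns, so the choice of $u_{b-1}$ gives $h'(u_{b-1}-1)\le(b-1)s$. Also $h'(u_b)>bs$. Each row $j'$ of band $b$ therefore satisfies $h'(c-1)\le j'<h'(c)$ for some column $c$ with $u_{b-1}\le c\le u_b$. By the definition of the envelope, the tree has asked for the cell $(j',c)$.

We charge the test to these $s$ cells. Their columns are at least the new $v_b$ and less than the old $v_b$, so no cell is charged twice. Case (b) thus occurs at most $T/s$ times. ∎

### Hiding the Columns.

**Lemma 3.3.** *Let $K,T,d,s$ be positive integers with $2\log(Td)\le s\le K$, and let $q=4\lceil2(T+1)/s\rceil$. Suppose that*
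$$T/s+3q<D(\lfloor K/s\rfloor,2^d).$$
*Then there is a distribution on staircases with $K$ rows and $2^{d(s+1)}$ columns on which every decision tree of depth at most $T$ gives the wrong value with probability at least $\frac12\big((K+1)2^d\big)^{-q}$.*

*Proof.* We expand a staircase with $2^d$ ***base columns***, indexed by the binary words of length $d$. For each binary word $w$ of length less than $d$, choose an independent uniform ***password*** $\sigma_w\in\{0,1\}^s$.

Write the index of an expanded column as
$$y=y_1\beta_1y_2\beta_2\cdots y_d\beta_d,\qquad y_e\in\{0,1\}^s,\quad\beta_e\in\{0,1\}.$$
We say that $y$ ***opens*** the word $\beta_1\cdots\beta_{e-1}$ if $y_i=\sigma_{\beta_1\cdots\beta_{i-1}}$ for all $i\le e$.

Define a base column $\varphi(y)$ as follows. If all $d$ passwords in $y$ are correct, then $\varphi(y)=\beta_1\cdots\beta_d$. Otherwise, let $y_e$ be the first incorrect one and put $w=\beta_1\cdots\beta_{e-1}$. Then $\varphi(y)=w0\cdots0$ if $y_e<\sigma_w$, and $\varphi(y)=w1\cdots1$ if $y_e>\sigma_w$.

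The map $\varphi$ is onto. It is also nondecreasing, by induction from longer words to shorter ones. Indeed, the indices that reach $w$ with correct passwords form four consecutive ranges. These map, in order, to $w0\cdots0$, to extensions of $w0$, to extensions of $w1$, and to $w1\cdots1$.

Consequently, if $\zeta$ is a base staircase, then $\zeta\circ\varphi$ is a staircase. Given $\sigma$, its value determines the value of $\zeta$.

Call $\zeta$ ***simple*** if its range has at most $q$ elements. A simple staircase is described by $q$ pairs, each giving an element of the range and the first column where it occurs. There are thus at most $((K+1)2^d)^q$ simple staircases. Our distribution is that of $\zeta\circ\varphi$, where $\zeta$ is a uniform simple staircase independent of $\sigma$.

Fix a tree $A$ of depth at most $T$, and let $p=q/4$. A root-to-leaf path of $A$ names at most $T$ columns. If they open $p$ distinct words, then there are $p$ pairs $(y,e)$, among at most $Td$, that correctly specify $p$ distinct passwords. This has probability at most
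$$(Td)^p2^{-sp}\le2^{-sp/2}\le2^{-T-1}.$$
The tree has at most $2^T$ paths. With probability at least $1/2$, therefore, every path opens at most $p-1$ words. Fix such a $\sigma$.

Each $\varphi(y)$ is the first or last extension of a word that is either empty or a child of a word opened by $y$. Each path therefore touches at most $2(1+2(p-1))=q-2$ base columns.

Translating the probes and the output of $A$ through $\varphi$ gives a tree $A_\sigma$ for base staircases. By Lemma 3.2 and our hypothesis, $A_\sigma$ is wrong on some staircase $\zeta$.

It remains to make $\zeta$ simple. Let $a$ be its value, and let $Q$ be the set of columns that $A_\sigma$ probes on $\zeta$. Define
$$\zeta'(i)=\begin{cases}\zeta\big(\min\{c\in Q\cup\{a\}:c\ge i\}\big)&\text{if }i\le a,\\K+1&\text{if }i>a.\end{cases}$$
This staircase has value $a$ and agrees with $\zeta$ on $Q$, so $A_\sigma$ is wrong on it too. Its range has at most $|Q|+2\le q$ elements.

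Thus, for at least half of the choices of $\sigma$, there is a simple $\zeta'$ such that $A$ is wrong on $\zeta'\circ\varphi$. ∎

### Accounting for the Index.

**Lemma 3.4.** *Let $K=k-\lfloor\log n\rfloor-1\ge1$, and let $a$ be an integer with $1\le a\le\log n$. Suppose that, on some distribution of staircases with $K$ rows and $2^a$ columns, every tree of depth at most $T$ errs with probability at least $\eta$. Then every w.h.p. scheme with $r$ bits and $T$ probes satisfies*
$$r+1\ge\eta n/2^{a+1}.$$

*Proof.* Draw $B=2^{\lfloor\log n\rfloor-a}$ independent staircases $\zeta_0,\dots,\zeta_{B-1}$. For each $i$ and each column index $y\in\{0,1\}^a$, form the key
$$0\cdot\langle i\rangle\cdot(\text{column }y\text{ of }\zeta_i)\cdot y,$$
where $\langle i\rangle$ is $i$ written with $\log B$ bits. Add fixed distinct keys beginning with 1 to bring the total to $n$.

The keys are distinct and have length $k$, and those beginning with 0 are sorted by $(i,y)$. The query $0\langle i\rangle1^K0^a$ has rank $i2^a$ plus the value of $\zeta_i$.

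Since $B\le n/2$, the scheme answers all $B$ of these queries correctly with probability at least $1/2$. Fix the random string so that this remains true over the choice of the staircases, and stop every search after $T$ probes.

Each of the $2^r$ possible indexes now defines $B$ decision trees. For one index, these trees are all correct with probability at least $2^{-r-1}$. By Fact 2.3,
$$2^{-r-1}\le(1-\eta)^B\le2^{-\eta B}.$$
The lemma follows because $B\ge n/2^{a+1}$. ∎

*Proof of Theorem 3.1.* Put
$$K=k-\lfloor\log n\rfloor-1\ge k/3,\qquad s=\lfloor m/(2d)\rfloor-1.$$
Since $k\ge2m$, the hypothesis on $d$ gives $m\ge800d^3$. Hence
$$6d\le m/(3d)\le s\le K,\qquad d(s+1)\le m/2.$$
Let $K_0=\lfloor K/s\rfloor$ and $D_0=D(K_0,2^d)$. Counting possible answers gives $D_0\ge d\ge\log k\ge72$ for large $n$.

We claim that $T\ge\min(kd,\,sD_0/50)$. Suppose not, and assume without loss of generality that $T\ge1$. Since $k\le2^d$, we have $2\log(Td)\le6d\le s$. The number $q$ in Lemma 3.3 is at most $8(T+1)/s+4$, so
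$$T/s+3q\le25T/s+36<D_0.$$
Thus Lemma 3.3 applies. Moreover, $q\le24kd^2/m+4\le26kd^2/m$, and $K+1\le2^d$. The error probability is therefore
$$\eta\ge2^{-2dq-1}\ge2^{-52kd^3/m-1}\ge2^{-m/4-1}.$$
Lemma 3.4, with $a=d(s+1)$, now gives
$$r+1\ge n2^{-3m/4-2}=r2^{m/4-2}.$$
This is false, since $m\ge800$, and the claim is proved.

Finally, $sK_0\ge k/6$ and $K_0/d\le3k/m$. By Fact 2.1, $sD_0$ is at least a constant times the bound in the theorem. The same is true of $kd$. ∎

*Proof of Theorem 1.1(a).* We may assume that $1\le r\le n$. Take $d=\lceil(\log k)^c\rceil$ for a constant $c\ge1$. If $m^2\ge400kd^3$, then Theorem 3.1 applies. Its denominator is at most $\log\log(4+k)$, and $\log d\ge c\log\log k$. It therefore gives $\Omega(ck)$ probes, which exceeds $C(k+\log n)$ when $c$ is large enough. Hence
$$m<20\sqrt{kd^3}=\sqrt{\log n}\,(\log\log n)^{O(c)}.\qquad∎$$

*Proof of the lower bounds in Theorem 1.2.* If $k\le m^{2-\varepsilon}$, then $m\ge\sqrt{\log n}$ is large, and $d=\lfloor m^{\varepsilon/4}\rfloor$ satisfies the hypothesis of Theorem 3.1. This gives $\Omega(k\,g(k,m))$ probes.

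For the bound $\Omega(k)$, use Lemma 3.4 with $a=1$. Let the staircase be constantly $K+1$ with probability $1/2$, and otherwise constantly equal to a uniform row. A tree of depth at most $K/2$ errs with probability at least $1/4$. A scheme with so few probes would have $r+1\ge n/16$, contrary to $r\le n/32$. ∎

## 4 Seeded Search

In this section, we show that the threshold in Section 3 is in the right place.

**Theorem 4.1.** *Fix $0<\varepsilon<1$. Let $\log^3n\le r\le n$ and $m=\log(n/r)$. Every sorted array of $n$ strings has an index of at most $r$ bits that supports deterministic rank queries in $O(\ell+\log n+m^{2+\varepsilon})$ time.*

We first give a randomized procedure for a one-sided search. We then store good random choices for it in the index. Throughout, $b\ge2$ is an integer, and
$$\Delta=\lceil b^{1+\varepsilon}\rceil,\qquad\delta=\varepsilon/(1+\varepsilon),$$
so that $b\Delta^\delta\le\Delta$. Implied constants may depend on $\varepsilon$.

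### Comparisons with Random Cutoffs.

Consider consecutive keys numbered $1,\dots,R_0$, where $R_0\le2^b$, that share a known prefix. Key $R_0$ is the ***pivot***. We want to find the keys that agree with the pivot on the next $e\le\Delta$ positions, which we number $1,\dots,e$.

Let $z(i)$ be the first of these positions in which key $i$ differs from the pivot, or $e+1$ if there is none. The function $z$ is nondecreasing. The following procedure returns the number of keys with $z(i)\le e$. Keys to the right of a pivot are handled by numbering them in reverse.

```
procedure Narrow
    L ← 0;  j ← 0;  stack ← [R₀]
    loop
        R ← top of the stack
        if R = L+1 then H ← Δ
        else draw H from {1,…,Δ} with Pr[H ≥ y] = y^(δ−1)
        compare key R with the pivot in positions j+1,…,min(j+H, e),
            stopping at the first mismatch
        if there is a mismatch then
            j ← its position
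            while the top key differs from the pivot in position j do
                L ← pop
        else if R = L+1 then return L
        else
            c ← ⌊(L+R)/2⌋
            if j > 0 and key c differs from the pivot in position j
                then L ← c
                else push c
```

The stack entries play the role of the fences in [2]. The heavy-tailed cutoffs are in the spirit of the restart strategies of Luby, Sinclair, and Zuckerman [13].

**Lemma 4.2.** *Narrow always returns the correct answer, and it takes $O(\Delta)$ expected time. Its execution depends only on $e$, $z$, and the cutoffs.*

*Proof.* At the start of each iteration,
$$z(i)\le j\ \text{ for }i\le L,\qquad z(i)\ge j\ \text{ for }i>L,\qquad z(R)>j.$$
Each branch preserves these conditions, because $z$ is nondecreasing. In particular, key $i$ is never read beyond position $z(i)$, so $z$ determines the outcome of every comparison. On return, the keys up to $L$ have $z\le e$, and $z(L+1)=e+1$. The answer is therefore correct.

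Let $X=z(R)-j\ge1$. If we charge each pop to the corresponding push, an iteration takes $O(\min(H,X))$ time. When $H$ is drawn at random,
$$\mathbb E[\min(H,X)]=\sum_{y=1}^{\min(X,\Delta)}y^{\delta-1}\le\frac{\min(X,\Delta)^\delta}{\delta}.$$
There are two kinds of iteration.

1. We have $z(R)\le e$. Then $X\le\Delta$, and $j$ increases by $X$ exactly when $H\ge X$. For a random $H$, the expected increase is $X\cdot X^{\delta-1}=X^\delta$. When $R=L+1$, both the increase and $\min(H,X)$ equal $X$. In either case, conditioned on the past, the expected cost is $O(1/\delta)$ times the expected increase. Since $j\le\Delta$, these iterations cost $O(\Delta/\delta)$ in expectation altogether.

2. We have $z(R)=e+1$. Then $R$ is never popped, and the procedure either returns or examines the midpoint $c$. If $z(c)=e+1$, the next iteration has the interval $[L,c]$. Otherwise, the next iteration of this kind has $L\ge c$, since $c$ and every key stacked above it have $z\le e$. The interval is thus halved, with rounding up, between iterations of this kind. There are at most $b$ of them before the last, and the last costs $O(\Delta)$.

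The total expected time is $O((\Delta+b\Delta^\delta)/\delta)=O(\Delta)$. ∎

An ***attempt*** runs Narrow on a list of $O(\Delta)$ cutoffs and gives up after $O(\Delta)$ steps. By Markov's inequality, we can choose the constants so that an attempt with a fresh random list succeeds with probability at least $1/2$.

### Fixing the Random Choices.

**Lemma 4.3.** *Every sorted array of at most $2^b$ strings has a* ***seed*** *of $O(b^{2+\varepsilon}\log b)$ bits with which every rank query can be answered deterministically in $O(\ell+b^{2+\varepsilon})$ time.*

*Proof.* The search for $x$ maintains a length $t$ and an interval $I$ of keys. The keys in $I$ agree with $x$ on the first $t$ positions. Those to the left of $I$ are smaller than $x$, and those to the right are larger. Initially $t=0$ and $I$ is the whole array. The rank is known once $I$ is empty or $t=k$.

A ***round*** consists of three steps.

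1. Take the middle key of $I$ as the pivot. Compare it with $x$ on at most $\Delta$ further positions, and let $e$ be the length of the match.
2. With one call to Narrow on each side, shrink $I$ to the keys that agree with the pivot on these $e$ positions. Add $e$ to $t$. Before each call, compare the pivot with the farthest key of $I$ on that side, and omit the call if they agree on the $e$ positions.
3. If Step 1 found a mismatch, discard the pivot and all keys on the side away from $x$.

Each round adds $\Delta$ to $t$, halves $I$, or ends the search. Since $t\le\ell$, there are at most $\ell/\Delta+b+2$ rounds. We group them into ***stages*** of $b$ consecutive rounds, of which the last may be shorter.

The seed consists of $\beta b$ lists of cutoffs, for a constant $\beta\ge8$. Every stage starts at the beginning of the seed. Each call makes attempts with successive unused lists until one succeeds.

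Successful attempts are always correct, so the sequence of calls in a stage does not depend on the seed. A stage needs at most $2b$ successes. By Hoeffding's inequality, a random seed runs out on a fixed sequence of calls with probability at most $\exp(-\beta b/8)$.

We now count the sequences of calls that can occur, over all queries. Let $W=b\Delta$. A stage that starts at $(t,I)$ reads only the window of positions $t+1,\dots,t+W$.

Suppose that no two adjacent keys first differ in this window. Then all keys in $I$ agree throughout the window, and the stage makes no calls. Thus at most $2^bW$ values of $t$ matter.

Given $t$ and $I$, let $S$ be a key of $I$ that has the longest match with $x$ in the window, and let $e^*\le W$ be the length of that match. The match between $x$ and any other key $S'$ of $I$ has length equal to the minimum of $e^*$ and the match between $S$ and $S'$. The direction of each mismatch is determined by the rank of $x$.

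So $t$, $I$, $S$, $e^*$, and the rank determine the stage. The number of sequences is at most
$$2^bW\cdot(2^b+1)^4(W+1)=2^{O(b)}.$$
As in Adleman's argument [1], a union bound shows that, for a large enough constant $\beta$, some seed never runs out.

With this seed, each stage takes $O(W)$ time, and there are at most $\ell/W+3$ stages. The seed holds $O(W)$ cutoffs of $O(\log b)$ bits each. ∎

### The Index.

*Proof of Theorem 4.1.* Let $b=\lceil m+4\log\log n\rceil$, and cut the array into consecutive groups of $2^b$ keys, of which the last may be smaller. There are at most $r/\log^4n+1$ groups. We store:

- a seed for each group;
- a seed for the whole array, from Lemma 4.3 with parameter $\lceil\log n\rceil$;
- the data of Fact 2.2 for the first keys of the groups, truncated to at most $\lceil\log^3n\rceil$ characters.

Each seed has $o(\log^3n)$ bits, and the last item takes $O(\log\log n)$ bits per group. The total is $o(r)$.

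To answer a query, truncate it in the same way and search the truncated samples in $O(\ell+\log n)$ time. If it equals none of them, this search identifies the group. The seed of that group finishes the search in time
$$O(\ell+b^{2+\varepsilon})=O(\ell+m^{2+\varepsilon}+\log n).$$

Otherwise, either the query is a sample and we are done, or $\ell\ge\log^3n$. In the latter case, the seed for the whole array answers it in $O(\ell+\log^{2+\varepsilon}n)=O(\ell)$ time. ∎

*Proof of Theorem 1.1(b).* Apply Theorem 4.1 with $r=\lfloor n/2^{(\log n)^{1/2-\varepsilon}}\rfloor$, treating words as characters. Then $m^{2+\varepsilon}=O(\log n)$.

The rank gives the predecessor and the successor. A prefix search consists of two rank queries, in which the prefix is extended by virtual symbols smaller or larger than all others. Keys of unequal lengths are implicitly padded with a smallest character. ∎

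*Proof of the upper bounds in Theorem 1.2.* If $k\ge m^{2+\varepsilon}$, use Theorem 4.1.

If $k\le m^{2-\varepsilon}$, use the same groups. Here $k\le\log^2n$, so the samples are not truncated. Also $m\ge\sqrt{\log n}$, so $m\le b\le2m$. Fact 2.2 finds the group with $O(k)$ probes. Fact 2.1 finishes the search with $O(k\,g(k,b)+k+b)$ probes. In this range, $g(k,b)=O(g(k,m))$ and $g(k,m)=\Omega(1)$, so the total is $O(k\,g(k,m))$. ∎

## 5 Future Work

Our bounds do not meet when $k=m^{2\pm o(1)}$. In particular, we do not know whether $n/2^{\sqrt{\log n}}$ bits suffice for $O(k+\log n)$ probes.

The lower bound covers dynamic structures that fit the model of Section 2. The index of Section 4, however, is static, and we have not bounded its construction time. It would be useful to maintain good seeds under zipping and unzipping.

Finally, our lower bound concerns searches that locate the query among the keys. We leave open whether the same threshold holds for membership alone.

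## References

[1] L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

[2] A. Andersson, T. Hagerup, J. Håstad, and O. Petersson. Tight bounds for searching a sorted array of strings. *SIAM J. Comput.* 30(5):1552–1578, 2001.

[3] D. Belazzougui, P. Boldi, R. Pagh, and S. Vigna. Monotone minimal perfect hashing: searching a sorted table with O(1) accesses. *SODA*, 2009.

[4] E. D. Demaine and A. López-Ortiz. A linear lower bound on index size for text retrieval. *J. Algorithms* 48(1), 2003.

[5] D. Eppstein, O. Gila, M. T. Goodrich, and R. Kitagawa. Zip-tries: simple dynamic data structures for strings. arXiv:2505.04953, 2025.

[6] G. Franceschini and R. Grossi. No sorting? Better searching! *ACM Trans. Algorithms* 4(1), 2008.

[7] A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. *Theoret. Comput. Sci.* 379(3), 2007.

[8] R. Grossi and G. F. Italiano. Efficient techniques for maintaining multidimensional keys in linked data structures. *ICALP*, 1999.

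[9] R. Grossi, A. Orlandi, and R. Raman. Optimal trade-off for succinct string indexes. arXiv:1006.5354, 2010.

[10] D. S. Hirschberg. On the complexity of searching a set of vectors. *SIAM J. Comput.* 9(1), 1980.

[11] D. Kempa and T. Kociumaka. Cell-probe lower bounds and complexity-preserving reductions for suffix array queries. arXiv:2608.19172, 2026.

[12] S. R. Kosaraju. On a multidimensional search problem. *STOC*, 1979.

[13] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.* 47(4), 1993.

[14] U. Manber and G. Myers. Suffix arrays: a new method for on-line string searches. *SIAM J. Comput.* 22(5), 1993.

[15] N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. *SIAM J. Comput.* 28(3), 1999.

## A Related Prior Work

Searching sorted strings without an index was studied by Hirschberg [10] and Kosaraju [12] before Andersson et al. [2] settled its deterministic complexity.

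Our schemes are systematic data structures in the sense of Gál and Miltersen [7]. Lower bounds in that model are known for substring search in a text [4, 7] and for rank and select on a sequence [9]. In those problems, the data is not sorted, and queries are very slow without an index. In ours, an index can save at most a factor of $O(\log\log n)$, and the question is how many bits that saving costs.

Belazzougui et al. [3] index a sorted table so that few whole keys are accessed. Our searches may touch many keys but read few characters in total. Kempa and Kociumaka [11] prove lower bounds for retrieving the entries of a suffix array, whereas we take access to the $i$th smallest key as given.

The passage from a small error probability to a lower bound on help bits, used in Lemma 3.4, follows Nisan, Rudich, and Saks [15].

## B Omitted Proof of the Product Theorem

The following argument is due to Nisan, Rudich, and Saks [15].

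*Proof of Fact 2.3.* We use induction on $B+\sum_iT_i$. The case $B=0$ is trivial.

Suppose that some $A_i$ makes no probe. Whether it is correct depends only on $X_i$, and it is correct with probability at most $p_i$. For each fixed $X_i$, induction bounds the probability that the other trees are all correct by $\prod_{j\ne i}p_j$. This gives the claim.

Otherwise, draw an arc from each $i$ to the index of the string probed at the root of $A_i$. This graph contains a directed cycle $Z$, possibly a loop. The roots of the trees on $Z$ probe exactly one bit $\xi_i$ of each string $X_i$ with $i\in Z$.

Condition on these bits. The strings remain independent, and each tree on $Z$ loses one level. Let $p_i(\xi_i)$ be the best success probability of a tree of depth $T_i-1$ on $X_i$, given $\xi_i$. By induction and independence, the overall success probability is at most
$$\prod_{i\in Z}\mathbb E[p_i(\xi_i)]\prod_{i\notin Z}p_i.$$
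A tree of depth $T_i$ may begin by probing $\xi_i$, so $\mathbb E[p_i(\xi_i)]\le p_i$. ∎
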